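\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\1{\mathbf{1}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cG{\mathcal{G}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\eps{\varepsilon}

\title{TWO-SIDED INVENTORY CONTROL WITH UNKNOWN DEMAND TREND:\\ GENERAL PRIORS AND REGULARITY OF THE FREE BOUNDARIES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Brownian inventory with unobservable drift can be raised and lowered at proportional costs. The holding cost is convex and superlinear, with a locally Lipschitz derivative of polynomial growth. Federico, Ferrari and Rodosthenous solved this problem for two-point priors. We solve it for every prior with a finite first moment, which is exactly when the value is finite. The unique optimal control reflects the inventory at two functions of the posterior and has no jumps after time zero. On beliefs supported in a fixed compact interval, these functions are Wasserstein--Lipschitz and have a continuous linear derivative. On beliefs with all exponential moments, which include all posteriors at positive times, they are strictly decreasing in the likelihood-ratio order and $C^1$ along smooth families, and $C^\infty$ along such families if the holding cost is $C^\infty$. At positive times the value function solves the HJB equation classically. For two-point priors, the boundaries belong to $C^1([0,1])$ and the value function is $C^2$, but not $C^3$, in the interior of the state space. For every $C^\infty$ holding cost in our class, there are drifts for which the two boundaries do not both belong to $C^2([0,1])$.
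\end{abstract}

\section{Introduction}

This paper concerns the management of an inventory whose demand trend has to be learnt from the data. When the trend is known and adjustments have proportional costs, it is optimal to keep the stock between two constant levels \cite{HT}. Federico, Ferrari and Rodosthenous \cite{FFR} studied a trend that takes one of two values $\mu_0<\mu_1$. Their main result \cite[Theorem 6.1]{FFR} is that the optimal policy reflects the stock at two bounded nonincreasing functions $a_\pm(\pi)$ of the posterior probability $\pi$ of $\mu_1$. They also prove that the value function is $C^1$, and that after a change of coordinates the boundaries are $1$-Lipschitz and uniquely solve two integral equations.

Two questions remain. The first is whether the two-point assumption can be removed, since the trend for a new product is rarely known up to a binary choice. The second is how the policy reacts to a small change of belief. The Lipschitz bound of \cite{FFR} does not answer this, because a jump of $a_\pm$ becomes a segment of slope one in the transformed coordinates. For $a_\pm$ themselves, only one-sided continuity is proved there. We answer both questions.

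\medskip
\noindent\textbf{The model and the main results.}
The inventory is $X_t=x+\mu t+B_t+P^+_t-P^-_t$, where $B$ is a Brownian motion and the unobserved trend $\mu$ has prior law $\nu$. Orders $P^+$ and disposals $P^-$ have unit costs $K^\pm$. The convex running cost $C$ satisfies Assumption \ref{ass}, which is implied by the assumptions of \cite{FFR}. The posterior $\Pi_t$ of $\mu$ at any time $t>0$ lies in the set $\cP$ of laws with all exponential moments. We construct two functions $a_\pm:\cP\to\R$ and prove the following.

\begin{enumerate}
\item[(a)] The value is finite if and only if $\nu$ has a finite first moment. In that case, reflection at $a_\pm(\Pi_t)$ is the unique optimal control, even if $C$ is not strictly convex. It is continuous after time zero (Theorem \ref{thm:ver}).
\item[(b)] On the beliefs supported in a fixed compact interval, $a_\pm$ are Lipschitz for the $1$-Wasserstein distance and have a continuous linear derivative. A weighted Lipschitz bound holds under uniform exponential moment bounds. On $\cP$, they are strictly decreasing in the likelihood-ratio order. Along smooth families in $\cP$ they are $C^1$, and they are $C^\infty$ if $C$ is (Theorems \ref{thm:lip} and \ref{thm:smooth}).
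\item[(c)] At positive times the value function is a classical solution of the HJB equation, across the free boundaries as well. For priors in $\cP$, the boundaries are determined by a uniquely solvable pair of integral equations (Propositions \ref{prop:hjb} and \ref{prop:int}).
\item[(d)] In the model of \cite{FFR}, $a_\pm\in C^1([0,1])$ with $a_\pm'<0$, and the value function is $C^2$ but not $C^3$ on $\R\times(0,1)$. If $C\in C^\infty$, then $a_\pm\in C^\infty((0,1))$. Even then, under an explicit resonance condition on the drifts, $a_+''$ and $a_-''$ are not both bounded (Theorem \ref{thm:two}).
\end{enumerate}

\noindent\textbf{Contributions, approach and related work.}
The closest later work known to us is \cite{CCF}. It treats an ergodic inventory problem with a hidden two-state chain and obtains bounded monotone boundaries. Lipschitz continuity is proved there for a second model, which is fully observed and nondegenerate. A Gaussian trend under smooth ambiguity is studied in \cite{AT} by viscosity and numerical methods. The recent $C^2$ theory for singular control in \cite{CQ} requires uniform ellipticity and a strict curvature condition, and neither is available here. To our knowledge, the regularity in (d) is new even for two-point priors and quadratic costs.

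As in \cite{FFR}, we start from the Dynkin game associated with the control problem \cite{KW}. We handle a general prior through the statistic formed by time and cumulative observation, together with a comparison of drifts, as is done for optimal stopping in \cite{EV}. The use of the initial stock as a parameter also appears in \cite{GK}.

The main step is Theorem \ref{thm:lip}: a change of belief of size $\eps$ is outweighed by adding $L\eps$ units of stock. Deriving Lipschitz boundaries from such a cone of monotonicity is an established idea \cite{SS,DS}. Here the belief is infinite-dimensional and $C''$ may vanish on intervals. We couple the two games for a fixed time and show, by a Cameron--Martin shift, that the gain dominates the loss because both are controlled by the same survival probability. No regularity of the boundaries is needed beforehand. This estimate also shows that the noise is never tangent to the boundaries, so that parabolic regularity can be carried back to the original coordinates.

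The remaining tools are adapted from known arguments. These are Schaeffer's bootstrap \cite{Sch}, verification by first-order conditions as in \cite{Bank}, integration of the stopping value as in \cite{SS}, and Peskir's uniqueness method for integral equations \cite{Pes}.

\medskip
\noindent\textbf{Structure of the paper.}
Section \ref{sec:model} sets up the problem and Section \ref{sec:game} introduces the game. Sections \ref{sec:lip} and \ref{sec:smooth} establish the regularity of the boundaries. Section \ref{sec:ver} solves the control problem. Section \ref{sec:char} contains the integral equations and the two-point case. Two technical lemmas are proved in the appendix.

\section{Problem Formulation and the Belief Process}\label{sec:model}

Let $S$ be the coordinate process on $C([0,\infty))$ and let $\mathbb F$ be its right-continuous filtration. Under $\P_m$, the process $S$ is a Brownian motion with drift $m$ started at zero. For a prior $\nu$ on $\R$, set $\P_\nu:=\int\P_m\,\nu(\d m)$. The model with volatility $\eta>0$ reduces to this one by measuring stock in units of $\eta$. We complete $\mathbb F$ when a prior is fixed. Completion changes stopping times only on null sets, so the same stopping times serve for all priors.

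An admissible control $P=P^+-P^-$ is adapted, right-continuous and locally of bounded variation, with minimal decomposition $P^\pm$ and $P^\pm_{0-}=0$. Given $\rho,K^+,K^->0$, let
\[
\mathcal J_{x,\nu}(P):=\E_\nu\int_{[0,\infty)}e^{-\rho t}\big(C(x+S_t+P_t)\,\d t+K^+\d P^+_t+K^-\d P^-_t\big),\qquad V(x,\nu):=\inf_P\mathcal J_{x,\nu}(P).
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The function $C:\R\to[0,\infty)$ is convex. Its derivative is locally Lipschitz, has at most polynomial growth, and satisfies $C'(\pm\infty)=\pm\infty$.
\end{assumption}

We write $K:=K^++K^-$, $q_\pm:=C'\pm\rho K^\pm$ and
\[
\ell_+:=\max\{x:q_+(x)\le0\}<\ell_-:=\min\{x:q_-(x)\ge0\}.
\]
Fix a compact interval $I\subset(\ell_+,\ell_-)$ on which $C'$ is not constant, and denote its midpoint by $y_0$. Fix also an open interval $I'\supset I$ with closure in $(\ell_+,\ell_-)$. The letters $\kappa$ and $c$ denote positive constants that may change from line to line.

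\begin{lemma}\label{lem:finite}
We have $V(x,\nu)\le\kappa(1+|x|+\int|m|\,\d\nu)$. If $\int|m|\,\d\nu=\infty$, then $V(x,\nu)=\infty$.
\end{lemma}

\begin{proof}
Move the stock to zero and then reflect it at $\pm1$. It\^o's formula for its square shows that, under $\P_m$, the expected variation of the control on $(0,t]$ is at most $(|m|+\frac12)t$. This gives the bound. Conversely, $C(y)\ge|y|-\kappa$. A finite cost therefore makes $x+S_t+P_t$ and $P_t$ integrable for almost every $t$. Then $S_t$ is integrable, and so is the drift.
\end{proof}

\subsection{The belief process}
Set
\[
h_\nu(t,s):=\int e^{ms-m^2t/2}\nu(\d m),\qquad \nu_{t,s}(\d m):=\frac{e^{ms-m^2t/2}}{h_\nu(t,s)}\nu(\d m),\qquad f_\nu(t,s):=\int m\,\nu_{t,s}(\d m).
\]
Let $\cP$ be the set of laws with $\int e^{k|m|}\d\nu<\infty$ for all $k$, and let $\cP_M$ be the set of laws on $[-M,M]$. Then $\nu_{t,s}\in\cP$ if $t>0$, and also if $t=0$ and $\nu\in\cP$. Moreover, $(\nu_{t,s})_{t',s'}=\nu_{t+t',s+s'}$.

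We use the following standard facts from filtering \cite{LS}. The density of $\P_\nu$ with respect to Wiener measure up to time $t$ is $h_\nu(t,S_t)$. The posterior is $\Pi_t=\nu_{t,S_t}$. Given the past at a finite stopping time $\zeta$, the process $S_{\zeta+\cdot}-S_\zeta$ has law $\P_{\Pi_\zeta}$. If $\nu$ has a first moment, then
\begin{equation}\label{eq:sde}
\d S_t=f_\nu(t,S_t)\,\d t+\d W_t
\end{equation}
for an $\mathbb F$-Brownian motion $W$. For $\nu\in\cP$ the drift is locally Lipschitz. Thus $S$ is the strong solution of \eqref{eq:sde} and generates the same filtration as $W$, so different priors can be coupled through the same $W$.

\begin{definition}
(i) A set $\cK\subset\cP$ is \emph{bounded} if $\sup_{\nu\in\cK}\int e^{k|m|}\d\nu<\infty$ for every $k$. For $k\ge0$, put
\[
d_k(\nu,\nu'):=\sup\Big\{\int g\,\d(\nu-\nu'):\ g\text{ locally Lipschitz},\ |g'(m)|\le e^{k|m|}\Big\}.
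\]
Thus $d_0$ is the $1$-Wasserstein distance, and $d_k\le e^{kM}d_0$ on $\cP_M$.

(ii) A \emph{smooth family} consists of laws $\nu^p(\d m)=e^{\psi(p,m)}\bar\nu(\d m)$, where $p$ ranges over an open subset of a Euclidean space and $\bar\nu\in\cP$. We require $\psi$ to be Borel in $m$ and $C^\infty$ in $p$. We also require $\psi$ and each of its $p$-derivatives to be $O(1+|m|)$, locally uniformly in $p$.

(iii) The \emph{likelihood-ratio order} $\nu\preceq\nu'$ means that $\nu'(\d m)\nu(\d n)\ge\nu(\d m)\nu'(\d n)$ on $\{m>n\}$.
\end{definition}

The mixtures $(1-p)\nu+p\nu'$, $0<p<1$, of any $\nu,\nu'\in\cP$ form a smooth family with $\bar\nu=(\nu+\nu')/2$. So does the interior of the simplex of laws on a finite set. If $\nu^p$ is a smooth family, then so is $(p,z)\mapsto\nu^p_{0,-z}$. Note also that $\nu_{t,s}\preceq\nu_{t,s'}$ for $s\le s'$.

The next lemma is proved in Appendix \ref{app:filter}.

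\begin{lemma}\label{lem:filter}
Let $\cK$ be bounded and $R>0$.
\begin{enumerate}
\item[(i)] The set $\{\nu_{t,s}:\nu\in\cK,\ t\ge0,\ |s|\le R\}$ is bounded. On $[0,\infty)\times[-R,R]$, the map $(t,s)\mapsto\nu_{t,s}$ is Lipschitz for each $d_k$, uniformly over $\cK$.
\item[(ii)] For a smooth family, let $t\ge0$, $|s|\le R$, and let $p$ range over a compact ball. On this set, $\nu^p_{t,s}$ is Lipschitz for each $d_k$, and $f_{\nu^p}(t,s)$ is $C^\infty$ with bounded derivatives of every order.
\item[(iii)] For $\nu,\nu'\in\cK$, $t\le2$ and $|s|,|s'|\le R$, we have $c\le h_\nu(t,s)\le\kappa$ and
\[
|f_\nu(t,s)-f_{\nu'}(t,s')|\le d_1(\nu_{t,s},\nu'_{t,s'})\le\kappa\big(d_{R+2}(\nu,\nu')+|s-s'|\big).
\]
\item[(iv)] Let $\nu\in\cK$ and $y\in I$, and let $\zeta$ be the exit time of $y+S$ from $I'$. For Borel $g\ge0$, we have $\E_\nu\int_0^{\zeta\wedge1}g(y+S_t)\,\d t\ge c\int_Ig$.
\end{enumerate}
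\end{lemma}

\section{The Associated Optimal Stopping Game}\label{sec:game}

For $\nu\in\cP$, let $X:=x+S$ and define
\[
G_{x,\nu}(\tau,\sigma):=\E_\nu\Big[\int_0^{\tau\wedge\sigma}e^{-\rho t}C'(X_t)\,\d t-K^+e^{-\rho\tau}\1_{\{\tau\le\sigma\}}+K^-e^{-\rho\sigma}\1_{\{\sigma<\tau\}}\Big]
\]
for stopping times $\tau,\sigma$. Set $v(x,\nu):=\inf_\sigma\sup_\tau G_{x,\nu}(\tau,\sigma)$, which lies in $[-K^+,K^-]$. The free boundaries are
\[
a_+(\nu):=\sup\{x:v(x,\nu)=-K^+\},\qquad a_-(\nu):=\inf\{x:v(x,\nu)=K^-\}.
\]

\begin{proposition}\label{prop:game}
The following hold on $\R\times\cP$.
\begin{enumerate}
\item[(i)] The function $v$ is nondecreasing in $x$ and nondecreasing for $\preceq$. For $x,x'$ in a compact set and $\nu,\nu'$ in a bounded set, $|v(x,\nu)-v(x',\nu')|\le\kappa(|x-x'|+d_1(\nu,\nu'))$.
\item[(ii)] We have $a_+\le\ell_+$ and $a_-\ge\ell_-$. Both functions are nonincreasing for $\preceq$ and bounded on bounded sets.
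\item[(iii)] The times $\tau^\star:=\inf\{t:X_t\le a_+(\Pi_t)\}$ and $\sigma^\star:=\inf\{t:X_t\ge a_-(\Pi_t)\}$ form a saddle point. For a stopping time $\zeta$, the quantity
\[
\E_\nu\Big[\int_0^\zeta e^{-\rho t}C'(X_t)\,\d t+e^{-\rho\zeta}v(X_\zeta,\Pi_\zeta)\Big]
\]
is at most $v(x,\nu)$ if $\zeta\le\sigma^\star$, and at least $v(x,\nu)$ if $\zeta\le\tau^\star$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Proof of (i).} Monotonicity in $x$ follows from that of $C'$. Next,
\begin{equation}\label{eq:lr}
h_\nu h_{\nu'}(f_{\nu'}-f_\nu)=\iint_{m>n}(m-n)e^{(m+n)s-(m^2+n^2)t/2}\big[\nu'(\d m)\nu(\d n)-\nu(\d m)\nu'(\d n)\big].
\end{equation}
Hence $\nu\preceq\nu'$ gives $f_\nu\le f_{\nu'}$, with strict inequality everywhere unless $\nu=\nu'$. The comparison theorem for \eqref{eq:sde} yields monotonicity in the prior.

We have $G_{x,\nu}=\int G_{x,\delta_m}\nu(\d m)$. Write $G_{x,\delta_m}(\tau,\sigma)$ as an expectation under Wiener measure and differentiate the density in $m$. By Fubini's theorem, this function of $m$ is locally Lipschitz, with derivative bounded by
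\[
\E\Big[\int_0^\infty e^{-\rho t}|B_t|\,|C'(x+mt+B_t)|\,\d t+K\sup_{t\ge0}e^{-\rho t}|B_t|\Big]\le\kappa e^{|m|},
\]
where $B$ is a standard Brownian motion. The bound does not depend on $(\tau,\sigma)$, which proves the estimate in $\nu$. Continuity in $x$ follows by dominated convergence. Only continuity is used in (ii) and (iii), and we obtain the Lipschitz bound in $x$ after \eqref{eq:R} below.

\emph{Proof of (ii).} We treat $a_+$, the other boundary being symmetric. With $\theta=\tau\wedge\sigma$,
\[
G_{x,\nu}(\tau,\sigma)+K^+=\E_\nu\Big[\int_0^\theta e^{-\rho t}q_+(X_t)\,\d t+Ke^{-\rho\sigma}\1_{\{\sigma<\tau\}}\Big].
\]
If $x>\ell_+$, let $\tau$ be the exit time from a neighbourhood of $x$ on which $q_+\ge\delta$, where $0<\delta\le\rho K$. For every $\sigma$, the right-hand side is at least $\delta\,\E_\nu\int_0^\tau e^{-\rho t}\d t>0$. Thus $a_+\le\ell_+$.

For the lower bound, let $\sigma:=\inf\{t:S_t\ge1\}$. Take a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. By It\^o's formula and Lemma \ref{lem:filter}(i), for every $\tau$,
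\[
\E_\nu[e^{-\rho\sigma}\1_{\{\sigma<\tau\}}]\le\E_\nu[e^{-\rho\theta}\chi(S_\theta)]\le\kappa\,\E_\nu\int_0^\theta e^{-\rho t}\d t,
\]
uniformly over a bounded set of priors. Hence $v(x,\nu)=-K^+$ as soon as $q_+(x+1)\le-K\kappa$. Monotonicity follows from (i).

\emph{Proof of (iii).} We use \cite[Theorem 2.1]{EP}. It applies to a continuous strong Markov process and to continuous ordered payoffs that have integrable suprema and a common limit at infinity. It states that the entry times into the two contact sets form a saddle point. Apply it to $(t,S_t,\int_0^te^{-\rho r}C'(X_r)\d r)$, with payoffs $i\mp K^\pm e^{-\rho t}$ at the state $(t,s,i)$. The value at that state is $i+e^{-\rho t}v(x+s,\nu_{t,s})$, which proves the first claim.

If $\zeta\le\sigma^\star$, the displayed quantity is the payoff against $\sigma^\star$ of waiting until $\zeta$ and then stopping optimally. It is therefore at most $v(x,\nu)$. The other inequality is symmetric.
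\end{proof}

We record two consequences. Couple the games for $(x,\nu)$ and $(x',\nu')$, and mark the objects of the second by primes. Let $\sigma$ be the minimiser's optimal time in the first game and $\tau'$ the maximiser's optimal time in the second. For $\zeta\le\sigma\wedge\tau'$, part (iii) gives
\begin{equation}\label{eq:comp}
\begin{split}
v(x,\nu)-v(x',\nu')\ge\E\Big[&\int_0^\zeta e^{-\rho t}\big(C'(X_t)-C'(X'_t)\big)\d t\\
&+e^{-\rho\zeta}\big(v(X_\zeta,\Pi_\zeta)-v(X'_\zeta,\Pi'_\zeta)\big)\1_{\{\zeta<\sigma\wedge\tau'\}}\Big].
\end{split}
\end{equation}
Here we used that the difference of the values is nonnegative at $\sigma\wedge\tau'$.

Next, for a bounded set $\cK$ there is $R\ge1$ with $|a_\pm(\nu_{t,0})|\le R$ for all $\nu\in\cK$ and $t\ge0$. By monotonicity,
\begin{equation}\label{eq:R}
a_+(\nu_{t,s})\ge-R\quad(s\le0),\qquad a_-(\nu_{t,s})\le R\quad(s\ge0),\qquad|\ell_\pm|\le R.
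\end{equation}
In particular, when $\nu'=\nu$ the process $S$ stays in a fixed compact interval until $\sigma\wedge\tau'$. Then \eqref{eq:comp} with $\zeta=\sigma\wedge\tau'$ gives the Lipschitz bound in $x$ stated in (i).

\section{Lipschitz Continuity of the Free Boundaries in the Belief}\label{sec:lip}

We now show that a change of belief can be offset by a proportional change of stock.

\begin{theorem}\label{thm:lip}
For every bounded $\cK\subset\cP$ there are $k,L>0$ such that
\begin{equation}\label{eq:slide}
v\big(x+L\,d_k(\nu,\nu'),\nu\big)\ge v(x,\nu'),\qquad x\in\R,\quad\nu,\nu'\in\cK.
\end{equation}
Consequently, $|a_\pm(\nu)-a_\pm(\nu')|\le L\,d_k(\nu,\nu')$ on $\cK$. In particular, $a_\pm$ are Lipschitz on each $\cP_M$ for the $1$-Wasserstein distance.
\end{theorem}

\begin{proof}
Take $R$ as in \eqref{eq:R} and set $k:=3R+2$, $\eps:=d_k(\nu,\nu')$ and $\delta:=L\eps$. The constants $c,\kappa$ below do not depend on $L$. Choose $\delta_0\in(0,1]$ so small that
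\[
\overline{I'}+[0,2\delta_0]\subset(\ell_+,\ell_-),\qquad[y_0-2\delta_0,y_0+2\delta_0]\subset I,\qquad C'(\min I+\delta_0)<C'(\max I).
\]
Inequality \eqref{eq:slide} is trivial if $|x|\ge R$ or $\delta\ge2R$. It therefore suffices to find $L$ for which it holds when $|x|\le R$ and $\delta\le\delta_0$. Multiplying that $L$ by $2R/\delta_0$ then covers all cases.

\emph{Step 1. Coupling.} Couple the games for $(x+\delta,\nu)$ and $(x,\nu')$, so that $X=x+\delta+S$ and $X'=x+S'$. With $\sigma,\tau'$ as in \eqref{eq:comp}, let
\[
\theta:=\sigma\wedge\tau'\wedge2,\qquad E_0:=\{\sigma\wedge\tau'>2\}.
\]
By \eqref{eq:R}, $S\le2R$ and $S'\ge-2R$ on $[0,\theta]$. Lemma \ref{lem:filter}(iii) and Gronwall's inequality give $|S-S'|\le\kappa\eps$ up to time $2$, as long as both processes remain in $[-3R,3R]$. If $L\ge2\kappa$, this is at most $\delta/2<R$. Hence neither process reaches $\pm3R$ by time $\theta$, and
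\begin{equation}\label{eq:gap}
|S-S'|\le\kappa\eps,\qquad\delta/2\le X-X'\le2\delta\qquad\text{on }[0,\theta].
\end{equation}
On $E_0$, Proposition \ref{prop:game}(i) and Lemma \ref{lem:filter}(iii) give
\[
v(X_2,\Pi_2)-v(X_2',\Pi'_2)\ge v(X'_2,\Pi_2)-v(X_2',\Pi'_2)\ge-\kappa\eps.
\]
Put $g(y):=C'(y+\delta/2)-C'(y)\ge0$. Then \eqref{eq:comp} yields
\begin{equation}\label{eq:gainloss}
v(x+\delta,\nu)-v(x,\nu')\ge e^{-2\rho}\,\E\int_0^\theta g(X'_t)\,\d t-\kappa\eps\,\P(E_0).
\end{equation}

\emph{Step 2. Survival and visits to $I$.} Let $\zeta$ be the entry time of $X'$ into $I$, and let $E_1:=\{\zeta\le1,\ \zeta<\theta\}$. We claim that $\P(E_1)\ge c\,\P(E_0)$.

Suppose first that $x\le y_0$. Let $A$ be the set of paths $\xi$ on $[0,1]$ such that $|\xi_1|\le3R$ and $x+\xi_t>a_+(\nu'_{t,\xi_t})$ for all $t\le1$. Then $E_0\subset\{S'\in A\}$. Let $\widetilde A$ be the image of $A$ under $\xi_t\mapsto\xi_t+5Rt$. The Cameron--Martin density of this shift depends only on $\xi_1$, and so does the density $h_{\nu'}(1,\xi_1)$ of the law of $S'$. Both are bounded above and away from zero for $|\xi_1|\le9R$. Therefore $\P(S'\in\widetilde A)\ge c\,\P(S'\in A)$.

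On $\{S'\in\widetilde A\}$ we have $\tau'>1$, because $s\mapsto s-a_+(\nu'_{t,s})$ is increasing. Also $X'_1\ge R$, so $X'$ first hits $y_0$ at some time $t_1\le1$. If $\sigma\le t_1$, then \eqref{eq:gap} gives $X_\sigma\le y_0+2\delta<\ell_-$, which is impossible. Hence $E_1$ occurs.

If $x>y_0$, use instead the paths of $S$ with $|\xi_1|\le3R$ and $x+\delta+\xi_t<a_-(\nu_{t,\xi_t})$ on $[0,1]$, and shift them by $-6Rt$. On the shifted event, $\sigma>1$ and $X$ first hits $y_0$ at some time $t_1\le1$. By \eqref{eq:gap}, $\tau'>t_1$ and $X'_{t_1}\in I$. This proves the claim.

\emph{Step 3. Conclusion.} On $E_1$, \eqref{eq:gap} shows that neither $\sigma$ nor $\tau'$ can occur during $[\zeta,\zeta+1]$ before $X'$ leaves $I'$. Apply Lemma \ref{lem:filter}(iv) at time $\zeta$. Since
\[
\int_Ig\ge\tfrac\delta2\big(C'(\max I)-C'(\min I+\delta_0)\big),
\]
we obtain $\E\int_0^\theta g(X'_t)\d t\ge c\delta\,\P(E_1)\ge c\delta\,\P(E_0)$. The right-hand side of \eqref{eq:gainloss} is thus at least $(cL-\kappa)\eps\,\P(E_0)$, which is nonnegative for large $L$. The bounds on $a_\pm$ follow from \eqref{eq:slide} and from the same inequality with $\nu$ and $\nu'$ exchanged.
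\end{proof}

\section{Refined Regularity of the Free Boundaries}\label{sec:smooth}

\subsection{Parabolic formulation}
Fix a smooth family $\nu^p$, which may be constant. All estimates in this subsection and the next are uniform for $t\ge0$ and $p$ in a compact ball. Define
\[
w(t,x,p):=v(x,\nu^p_{t,x}),\qquad f(t,x,p):=f_{\nu^p}(t,x),\qquad\cL:=\partial_t+\tfrac12\partial_{xx}+f\partial_x-\rho.
\]
The function $w$ is nondecreasing in $x$, and $f_x\ge0$ because it is a variance. The map $x\mapsto x-a_\pm(\nu^p_{t,x})$ is continuous, with difference quotients at least one. It therefore has a unique zero $c_\pm(t,p)$. By \eqref{eq:R},
\[
-R\le c_+\le\ell_+<\ell_-\le c_-\le R.
\]
By Theorem \ref{thm:lip} and Lemma \ref{lem:filter}(ii), $c_\pm$ are Lipschitz in $(t,p)$.

In the game with value $w(t,x,p)$, the stock solves $\d X_r=f(t+r,X_r,p)\d r+\d W_r$ with $X_0=x$. Optimal play ends at the exit time $\theta$ of $(t+r,X_r)$ from
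\[
\cC_p:=\{(t,x):t\ge0,\ c_+(t,p)<x<c_-(t,p)\}.
\]
Set $\Delta:=((x-c_+)\wedge(c_--x))^+$ and $\cG g(t,x):=\E\int_0^\theta e^{-\rho r}g(t+r,X_r)\,\d r$.

\begin{lemma}\label{lem:hopf}
(i) We have $\cG1\le\kappa\Delta$. For $g\ge0$,
\[
\cG g(t,x)\ge c\,\Delta(t,x,p)\int_I\inf_{t\le r\le t+2}g(r,y)\,\d y.
\]
(ii) If $(t',x',p')$ is at a small distance $\eps$ from $(t,x,p)$, then
\[
|w(t',x',p')-w(t,x,p)|\le\kappa\eps\big(\Delta(t,x,p)+\eps\big).
\]
\end{lemma}

\begin{proof}
\emph{Proof of (i).} Let $(t,x)\in\cC_p$. Up to time $\theta$, the process $Z_r:=X_r-c_+(t+r,p)$ is a Brownian motion with a drift bounded by some $\kappa_0$. Let $\lambda:=2\kappa_0+2$ and $\phi(z):=1-e^{-\lambda z}$. Then $\frac12\phi''+\kappa_0\phi'-\rho\phi\le-(\lambda\wedge\rho)$ on $[0,\infty)$. It\^o's formula gives $\cG1\le\kappa Z_0$, and the same argument applies at $c_-$.

For the lower bound, suppose that $x\le y_0$, the other case being symmetric. By Girsanov's theorem and the reflection principle, $Z_0+W_r-\kappa_0r$ stays positive on $[0,1]$ and ends above $2R$ with probability at least $cZ_0$. On that event, $X$ hits $y_0$ before $\theta\wedge1$. Now apply Lemma \ref{lem:filter}(iv).

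\emph{Proof of (ii).} We may assume $|x|\le R+1$. Put $\nu=\nu^p_{t,x}$. By \eqref{eq:slide}, both values of $w$ lie between $v(x-\delta,\nu)$ and $v(x+\delta,\nu)$, where $\delta=\kappa\eps$. Apply \eqref{eq:comp} to these two games with $\zeta=\sigma\wedge\tau'$. By monotonicity of $a_\pm$, this time is at most the exit time of $X$ from $(c_+-\delta,c_-+\delta)$. The upper bound in (i), applied to this wider band, gives
\[
v(x+\delta,\nu)-v(x-\delta,\nu)\le\kappa\delta\,\E\int_0^\zeta e^{-\rho r}\d r\le\kappa\delta(\Delta+\delta).\qedhere
\]
\end{proof}

\subsection{Regularity in the parabolic coordinates}
A \emph{strong solution} will mean a function with one time derivative and two space derivatives in $L^r_{\rm loc}$ for all finite $r$, which solves the equation almost everywhere. It\^o's formula holds for such functions \cite[Section 2.10]{Kry}. Our equations run backward in time, so interior estimates hold up to $t=0$.

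\begin{proposition}\label{prop:par}
The functions $w$ and $c_\pm$ are $C^1$. The derivatives $w_{xx},w_{xt},w_{xp}$ extend boundedly and continuously to the closure of $\{(t,x,p):(t,x)\in\cC_p\}$. At $x=c_\pm(t,p)$,
\begin{equation}\label{eq:stefan}
w_{xx}=-2q_\pm(c_\pm),\qquad\mp q_\pm(c_\pm)\ge c,\qquad\partial c_\pm=\frac{\partial w_x}{2q_\pm(c_\pm)}\quad\text{for }\partial\in\{\partial_t,\partial_{p_i}\}.
\end{equation}
If $C\in C^\infty$, then $c_\pm$ are $C^\infty$, and so is $w$ on that closure.
\end{proposition}

\begin{proof}
\emph{Step 1. First derivatives.} Solve $\cL u=-C'$ on a small rectangle in $\cC_p$ with the continuous boundary data $w$. By Proposition \ref{prop:game}(iii) and It\^o's formula, $u=w$. Thus $\cL w=-C'$ classically in $\cC_p$. Interior estimates show that $w_x$ is continuous there in all variables, including $p$.

Let $\partial\in\{\partial_t,\partial_x,\partial_{p_i}\}$. The corresponding difference quotients of $w$ are bounded by Lemma \ref{lem:hopf}(ii). They solve linear equations with bounded right-hand sides. By interior estimates, subsequences converge locally uniformly, together with their $x$-derivatives. Each limit is a strong solution of
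\[
\cL u=-(\partial f)w_x-\partial C',\qquad|u|\le\kappa\Delta.
\]
Here $\partial C'=C''$ if $\partial=\partial_x$, and $\partial C'=0$ otherwise. It\^o's formula identifies the limit, so
\begin{equation}\label{eq:rep}
\partial w=\cG\big((\partial f)w_x+\partial C'\big).
\end{equation}
The same compactness and uniqueness argument shows that $\partial w$ and $\partial w_x$ depend continuously on $p$ inside the band. Since $|\partial w|\le\kappa\Delta$, the function $w$ is $C^1$ everywhere.

\emph{Step 2. Estimates up to the boundary.} Put $\beta:=c_--c_+\ge\ell_--\ell_+$ and $y:=(x-c_+)/\beta$. This maps $\overline{\cC_p}$ onto $Q:=[0,\infty)\times[0,1]$ and turns $\cL$ into
\[
\widetilde{\cL}=\partial_t+\frac1{2\beta^2}\partial_{yy}+\frac{f(t,c_++y\beta,p)-\partial_tc_+-y\,\partial_t\beta}{\beta}\,\partial_y-\rho.
\]
The coefficients are bounded and the leading one is Lipschitz. Write $\cH^\gamma$ for the parabolic H\"older spaces on $Q$ (Appendix \ref{app:pde}). By Lemma \ref{lem:pde}(i), the $y$-derivative of each function in \eqref{eq:rep} is bounded in $\cH^{1/2}$, uniformly in $p$. Combined with interior continuity in $p$, this gives the continuous extensions.

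\emph{Step 3. Differentiability of $c_\pm$.} On the boundary we have $w=\mp K^\pm$ and $w_t=w_x=0$. The equation therefore gives $w_{xx}=-2q_\pm$. By \eqref{eq:rep} and Lemma \ref{lem:hopf}(i),
\begin{equation}\label{eq:nondeg}
w_x\ge\cG C''\ge c\Delta,
\end{equation}
which proves the inequality in \eqref{eq:stefan}.

For small $\eps>0$, the function $(t,p)\mapsto w_x(t,c_\pm\pm\eps,p)$ is Lipschitz, with derivatives $\partial w_x+w_{xx}\partial c_\pm$ almost everywhere. It tends to zero as $\eps\downarrow0$. By Step 2 we may pass to the limit in its derivatives, which gives the last identity in \eqref{eq:stefan} almost everywhere. The right-hand side is continuous, so $c_\pm\in C^1$.

\emph{Step 4. Smooth costs.} Let $C\in C^\infty$. By Step 2 and \eqref{eq:stefan}, $\partial_tc_\pm\in\cH^{1/2}$. Suppose that $\partial_tc_\pm\in\cH^\gamma$ for some noninteger $\gamma$. Then the coefficients of $\widetilde{\cL}$ lie in $\cH^\gamma$. Apply Lemma \ref{lem:pde}(ii) first to $w+K^+-Ky$ and then to $w_t$. Both belong to $\cH^{\gamma+2}$ as functions of $(t,y)$, so \eqref{eq:stefan} gives $\partial_tc_\pm\in\cH^{\gamma+1}$. Hence $c_\pm(\cdot,p)$ is bounded in every $\cH^\gamma$, uniformly in $p$.

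The map $p\mapsto c_\pm(\cdot,p)$ is Lipschitz in the supremum norm. By interpolation it is continuous into every $\cH^\gamma$. Suppose that it is $C^j$ into every $\cH^\gamma$. By Lemma \ref{lem:filter}(ii), so are the coefficients of $\widetilde{\cL}$. Inversion of isomorphisms is a smooth operation, so the same holds for $w$ and then for $w_{p_i}$, viewed as functions on $Q$. By \eqref{eq:stefan} it holds for $\partial_{p_i}c_\pm$. Thus $p\mapsto c_\pm(\cdot,p)$ is $C^{j+1}$ into every $\cH^\gamma$, and induction completes the proof.
\end{proof}

\subsection{Regularity in the original coordinates}

\begin{theorem}\label{thm:smooth}
The free boundaries have the following properties.
\begin{enumerate}
\item[(i)] For every smooth family, $(t,s,p)\mapsto a_\pm(\nu^p_{t,s})$ is $C^1$ for $t\ge0$. It is $C^\infty$ if $C\in C^\infty$.
\item[(ii)] For each $M$ there are continuous functions $Da_\pm:\cP_M\times[-M,M]\to\R$, given by \eqref{eq:Da}, such that for $\nu,\nu'\in\cP_M$,
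\[
a_\pm(\nu')-a_\pm(\nu)=\int_0^1\!\!\int Da_\pm\big((1-p)\nu+p\nu',m\big)\,(\nu'-\nu)(\d m)\,\d p.
\]
\item[(iii)] If $\nu\preceq\nu'$ are distinct elements of $\cP$, then $\frac{\d}{\d p}a_\pm((1-p)\nu+p\nu')<0$ on $(0,1)$. In particular, $a_\pm(\nu')<a_\pm(\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of (i).} By absorbing $s$ into $p$, we may take $s=0$. Let $c_\pm(t,p,z)$ be the boundaries for the enlarged family $\nu^p_{0,-z}$. They satisfy $c_\pm=a_\pm(\nu^p_{t,c_\pm-z})$. The map $s\mapsto a_\pm(\nu^p_{t,s})$ is nonincreasing, and by Theorem \ref{thm:lip} it has a local Lipschitz constant $L'$. Taking increments in $z$ gives
\begin{equation}\label{eq:trans}
0\le\partial_zc_\pm\le\frac{L'}{1+L'}<1.
\end{equation}
Now $z=a_\pm(\nu^p_{t,0})$ is the unique solution of $c_\pm(t,p,z)=z$. The implicit function theorem and Proposition \ref{prop:par} prove (i), and give
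\begin{equation}\label{eq:ap}
\partial_pa_\pm=\frac{\partial_pc_\pm}{1-\partial_zc_\pm}.
\end{equation}

\emph{Proof of (ii).} Let $\cL_m$ denote $\cL$ with the constant drift $m$ in place of $f$. For a smooth family in $\cP_M$, let $w^m$ be the bounded solution of
\[
\cL_mw^m=-C'\ \text{ in }\cC_p,\qquad w^m=\mp K^\pm\ \text{ at }x=c_\pm.
\]
This is the payoff of the saddle point when the true drift is $m$, so $w=\int w^m\,\nu^p_{t,x}(\d m)$. By Lemma \ref{lem:pde}(i), $w^m_x$ is H\"older continuous up to the boundary, uniformly in $|m|\le M$. On the boundary, $w^m$ does not depend on $m$. Hence $\int w^m_x\,\d\nu^p_{t,x}=w_x=0$ there.

With $h=h_{\nu^p}$ we have $\cL_0(hu)=h\cL u$. Consequently, the two functions
\[
\partial_p(hw)\qquad\text{and}\qquad h\int\psi_p\,w^m\,\d\nu^p_{t,x}
\]
both solve $\cL_0u=-h_pC'$ with boundary values $\mp K^\pm h_p$. Their difference divided by $h$ is a bounded solution of $\cL u=0$ with zero boundary values, so it vanishes. Thus $w_p=\int\psi_p(w^m-w)\,\d\nu^p_{t,x}$, and
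\begin{equation}\label{eq:wxp}
w_{xp}=\int\psi_p\,w^m_x\,\d\nu^p_{t,x}\qquad\text{at }x=c_\pm.
\end{equation}

Given $\nu\in\cP_M$ and a choice of sign, put $z=a_\pm(\nu)$ and form $w^m$ for the prior $\nu_{0,-z}$. The corresponding boundary satisfies $c_\pm(0)=z$. Define $\Gamma_\pm(\nu,m):=w^m_x(0,z)$ and
\begin{equation}\label{eq:Da}
Da_\pm(\nu,m):=\frac{\Gamma_\pm(\nu,m)}{2q_\pm(a_\pm(\nu))+\int n\,\Gamma_\pm(\nu,n)\,\nu(\d n)}.
\end{equation}
Apply \eqref{eq:stefan} and \eqref{eq:wxp} to the enlarged family at $t=0$ and $z=a_\pm(\nu^p)$. Normalising constants drop out, since $\int\Gamma_\pm\d\nu^p=0$. We get
\[
2q_\pm\,\partial_pc_\pm=\int\psi_p\,\Gamma_\pm\,\d\nu^p,\qquad2q_\pm\,\partial_zc_\pm=-\int m\,\Gamma_\pm\,\d\nu^p.
\]
The denominator in \eqref{eq:Da} is therefore $2q_\pm(1-\partial_zc_\pm)\ne0$. By \eqref{eq:ap}, $\partial_pa_\pm(\nu^p)=\int\psi_p\,Da_\pm\,\d\nu^p$. For the mixture family, $\psi_p\,\d\nu^p=\d(\nu'-\nu)$. Integrating in $p$ gives the stated formula, because $a_\pm$ are continuous on $\cP_M$.

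It remains to prove that $\Gamma_\pm$ is continuous. Let $(\nu_j,m_j)\to(\nu,m)$. By Theorem \ref{thm:lip}, the associated boundaries have a common Lipschitz constant and converge locally uniformly. Lemma \ref{lem:pde}(i) makes the flattened functions $w^{m_j}$ and their $y$-derivatives relatively compact for locally uniform convergence on $Q$. By interior estimates in the variables $(t,x)$, every limit solves the Dirichlet problem for $(\nu,m)$. Uniqueness gives $\Gamma_\pm(\nu_j,m_j)\to\Gamma_\pm(\nu,m)$.

\emph{Proof of (iii).} For the mixture family, \eqref{eq:lr} gives
\[
\partial_pf_{\nu^p}=h_\nu h_{\nu'}(f_{\nu'}-f_\nu)/h_{\nu^p}^2>0.
\]
The drift of the enlarged family is a translate of $f_{\nu^p}$, so it has the same property. By \eqref{eq:rep}, \eqref{eq:nondeg} and Lemma \ref{lem:hopf}(i), $w_p\ge c\Delta$ at $t=0$. Hence $\pm w_{xp}>0$ at $c_\pm$. Now \eqref{eq:stefan}, \eqref{eq:trans} and \eqref{eq:ap} give $\partial_pa_\pm<0$.
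\end{proof}

\section{Verification Theorem and the HJB Equation}\label{sec:ver}

\subsection{Construction of the control}
Let $\nu$ be any prior with a finite first moment. The processes $\alpha^\pm_t:=a_\pm(\Pi_t)$ are continuous on $(0,\infty)$. Set
\[
\alpha_0^+:=\limsup_{t\downarrow0}\alpha^+_t\in[-\infty,\ell_+],\qquad\alpha^-_0:=\liminf_{t\downarrow0}\alpha^-_t\in[\ell_-,\infty].
\]
If $\nu\in\cP$, then $\alpha^\pm_0=a_\pm(\nu)$. We look for a control $\widehat P$ such that $\widehat X:=x+S+\widehat P$ satisfies
\begin{equation}\label{eq:sk}
\begin{cases}
\widehat X\text{ is continuous on }[0,\infty),\quad\widehat X_0=(x\vee\alpha^+_0)\wedge\alpha_0^-,\\
\alpha_t^+\le\widehat X_t\le\alpha^-_t\ \text{ for all }t\ge0,\\
\d\widehat P^\pm\text{ is carried by }\{t:\widehat X_t=\alpha^\pm_t\}.
\end{cases}
\end{equation}
If $x\le y_0$, use $\widehat P_t=\sup_{r\le t}(\alpha^+_r-x-S_r)^+$ until $\widehat X$ reaches $\ell_-$. Then reflect downward at $\alpha^-$ by the analogous formula until $\widehat X$ reaches $\ell_+$, and continue alternately. If $x>y_0$, start with a downward phase. Each completed phase after the first requires an oscillation of $S$ of at least $\ell_--\ell_+$, so the phases do not accumulate. This gives an admissible solution of \eqref{eq:sk}.

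No upward push occurs above $\ell_+$, and no downward push occurs below $\ell_-$. Hence
\begin{equation}\label{eq:Xbound}
|\widehat X_t|\le|x|+|\ell_+|+|\ell_-|+2\sup_{r\le t}|S_r|.
\end{equation}

\subsection{Optimality of the control}

\begin{theorem}[Verification Theorem]\label{thm:ver}
Let $x\in\R$ and $\int|m|\,\d\nu<\infty$. A control $\widehat P$ satisfying \eqref{eq:sk} is optimal, and every optimal control is indistinguishable from it. For $\nu\in\cP$, we have $V_x(x,\nu)=v(x,\nu)$.
\end{theorem}

\begin{proof}
\emph{Step 1. A local martingale.} For $t>0$, let $u(t,s,z):=v(z+s,\nu_{t,s})$. Apply Proposition \ref{prop:par} to the families $z\mapsto\nu_{t_0,-z}$ with $t_0>0$, shifting time by $t_0$. It shows that $u$ is $C^1$ and that its gradient vanishes on the two $C^1$ surfaces $z+s=c_\pm(t,z)$. The weak derivative $u_{ss}$ is locally bounded and is continuous off these surfaces. Between them, $\cL u=-C'(z+s)$, where $\cL$ now acts on $(t,s)$ with drift $f_\nu$.

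Put $Z:=x+\widehat P$. The process $Z_t+S_t-c_\pm(t,Z_t)$ is a continuous semimartingale whose quadratic variation has density one. By the occupation formula, it spends zero time at zero. We may therefore apply It\^o's formula to mollifications of $u$ and pass to the limit by dominated convergence. The term $u_z\,\d Z$ vanishes by \eqref{eq:sk}. With $Y_t:=v(\widehat X_t,\Pi_t)=u(t,S_t,Z_t)$, it follows that
\[
N_t:=e^{-\rho t}Y_t+\int_0^te^{-\rho r}C'(\widehat X_r)\,\d r
\]
satisfies $\d N_t=e^{-\rho t}u_s\,\d W_t$ for $t>0$.

Let $\zeta_n:=\inf\{t:|S_t|\ge n\}$. By \eqref{eq:Xbound}, $(N_{t\wedge\zeta_n})_{t>0}$ is a bounded martingale. Thus $Y_0:=\lim_{t\downarrow0}Y_t$ exists, and $N$ is a continuous local martingale on $[0,\infty)$. By Blumenthal's law, $Y_0$ is deterministic.

\emph{Step 2. The initial jump.} We claim that $Y=\mp K^\pm$ almost everywhere for $\d\widehat P^\pm$. Only time zero needs attention. For $\nu'\in\cP$, $|y|\le n$ and $0\le\delta\le1$, inequality \eqref{eq:comp} stopped at $\zeta_n$ gives
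\[
0\le v(y+\delta,\nu')-v(y,\nu')\le\kappa_n\delta+K\,\E_{\nu'}e^{-\rho\zeta_n},
\]
with $\kappa_n$ independent of $\nu'$. The last term tends to zero as $n\to\infty$, uniformly over any tight set of priors. The functions $v(\cdot,\nu')$ are therefore locally equicontinuous over such a set.

By backward martingale convergence and Blumenthal's law, $\Pi_t\to\nu$ weakly as $t\downarrow0$, almost surely. Suppose that $\widehat P^+_0>0$. Then $\alpha^+_{t_j}$ and $\widehat X_{t_j}$ have the same finite limit along some random sequence $t_j\downarrow0$. The set $\{\Pi_{t_j}\}$ is tight and $v(\alpha^+_{t_j},\Pi_{t_j})=-K^+$, so $Y_0=-K^+$. A downward jump is treated in the same way.

\emph{Step 3. Optimality.} Let $P$ have finite cost from an initial stock $x'$. Put $X:=x'+S+P$ and $\Xi:=X-\widehat X$. Let $\Lambda_T$ and $\widehat\Lambda_T$ be the discounted costs of the two policies on $[0,T]$. The process
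\[
\begin{split}
\mathcal R_T:={}&\int_0^Te^{-\rho t}\big(C(X_t)-C(\widehat X_t)-C'(\widehat X_t)\Xi_t\big)\d t\\
&+\int_{[0,T]}e^{-\rho t}\big((K^++Y_t)\d P^+_t+(K^--Y_t)\d P_t^-\big)
\end{split}
\]
is nonnegative and nondecreasing. By Step 2, $K^+\d\widehat P^++K^-\d\widehat P^-=-Y\d\widehat P$. Integration by parts for $e^{-\rho t}Y_t\Xi_t$ then gives
\[
\Lambda_T=\widehat\Lambda_T+\mathcal R_T+Y_0(x'-x)-e^{-\rho T}Y_T\Xi_T+\int_0^T\Xi_{t-}\,\d N_t.
\]
By \eqref{eq:Xbound}, the first moment of $\nu$ and the finite cost of $P$, the variable $\sup_{t\le T}|\Xi_t|$ is integrable and $e^{-\rho T}\E_\nu|\Xi_T|\to0$. Localise the stochastic integral and take expectations. Monotone and dominated convergence yield
\begin{equation}\label{eq:gapJ}
\mathcal J_{x',\nu}(P)=\mathcal J_{x,\nu}(\widehat P)+Y_0(x'-x)+\E_\nu\mathcal R_\infty.
\end{equation}
Controls of finite cost exist by Lemma \ref{lem:finite}, so the choice $x'=x$ proves optimality.

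If $\nu\in\cP$, then $Y_0=v(\widehat X_0,\nu)=v(x,\nu)$. By \eqref{eq:gapJ}, $v(\cdot,\nu)$ is a continuous subgradient of $V(\cdot,\nu)$, and hence $V_x=v$.

\emph{Step 4. Uniqueness.} If $P$ is optimal from $x$, then $\mathcal R_\infty=0$. For almost every $t>0$, Step 1 gives $\alpha_t^+<\widehat X_t<\alpha_t^-$ almost surely. Fix such a $t$, and let $\theta$ be the next time at which $\widehat X$ meets a boundary. On $[t,\theta)$ we have $-K^+<Y<K^-$. Neither control acts there, so $\Xi=\Xi_t$.

It follows that $\int_t^\theta g(\widehat X_r)\d r=0$, where
\[
g(y):=C(y+\Xi_t)-C(y)-C'(y)\Xi_t\ge0.
\]
Conditionally on the past at time $t$, Lemma \ref{lem:hopf}(i) gives $g=0$ on $I$. If $\Xi_t\ne0$, then $C'$ is constant between $y$ and $y+\Xi_t$ for every $y\in I$. It is then constant on $I$, contrary to the choice of $I$. Hence $\Xi_t=0$, and right-continuity completes the proof.
\end{proof}

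\subsection{Classical solution of the HJB equation}

\begin{proposition}\label{prop:hjb}
For any prior $\nu$, let $F(t,s,z):=V(z+s,\nu_{t,s})$ on $(0,\infty)\times\R^2$. Then $F$, $F_t$ and all derivatives of $F$ in $(s,z)$ of order at most two are continuous, and
\[
\max\big\{\rho F-F_t-\tfrac12F_{ss}-f_\nu F_s-C(z+s),\ -F_z-K^+,\ F_z-K^-\big\}=0.
\]
For $\nu\in\cP$, the function $V(\cdot,\nu)$ is not three times differentiable at $a_\pm(\nu)$.
\end{proposition}

\begin{proof}
Fix $(t_0,s_0)$ and set $z_0:=y_0-s_0$. On a small rectangle around $(t_0,s_0)$ we have $z_0+s\in(\ell_+,\ell_-)$, so the optimal control is idle. There, $F(\cdot,\cdot,z_0)$ is bounded by Lemma \ref{lem:finite}, and it is Borel because it is the cost of the explicit control $\widehat P$.

By the strong Markov property and Theorem \ref{thm:ver}, this function equals the expected discounted running cost until exit from the rectangle plus the discounted value at exit. After multiplication by $h_\nu$, this is the Green and Poisson representation for the discounted heat equation on a rectangle. Hence $\cL F(\cdot,\cdot,z_0)=-C(z_0+s)$ classically.

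By Theorem \ref{thm:ver}, for every $z$,
\[
F(t,s,z)=F(t,s,z_0)+\int_{z_0}^zu(t,s,z')\,\d z'.
\]
Here $u\in C^1$ and $u_{ss}$ is locally bounded. For given $(t,s)$, the function $u_{ss}$ is continuous at $(t,s,z')$ unless $z'=a_\pm(\nu_{t,s})-s$. Dominated convergence gives the stated regularity, and also
\[
\cL F+C(z+s)=\int_{z_0}^z\big(\cL u(t,s,z')+C'(z'+s)\big)\d z'.
\]
The integrand is zero between the boundaries. It equals $q_+\le0$ below them and $q_-\ge0$ above them. Together with $F_z=u$, this proves the equation.

Finally, let $\nu\in\cP$ and use the family $\nu_{0,-z}$, so that $v(x,\nu)=w(0,x,x)$. As $x\to a_\pm(\nu)$ from inside the band, \eqref{eq:stefan} and Taylor's formula give
\[
v(x,\nu)\pm K^\pm\sim-q_\pm(a_\pm(\nu))\,(1-\partial_zc_\pm)^2\,(x-a_\pm(\nu))^2.
\]
The coefficient is nonzero by \eqref{eq:stefan} and \eqref{eq:trans}, while $v(\cdot,\nu)$ is constant on the other side. So $V_x$ is not twice differentiable at $a_\pm(\nu)$.
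\end{proof}

\section{Characterisation of the Free Boundaries and the Two-Point Prior}\label{sec:char}

\subsection{Integral equations}
Fix $\nu\in\cP$, and let $w$ and $c_\pm$ be as in Section \ref{sec:smooth}. Let $\varphi_r$ be the centred Gaussian density with variance $r$. For a pair $b=(b_+,b_-)$ of bounded functions on $[0,\infty)$, define
\begin{align*}
H_b(t,y)&:=C'(y)-q_+(y)\1_{\{y\le b_+(t)\}}-q_-(y)\1_{\{y\ge b_-(t)\}},\\
u_b(t,x)&:=\int_0^\infty\!\!\int_\R e^{-\rho r}H_b(t+r,y)\,\frac{h_\nu(t+r,y)}{h_\nu(t,x)}\,\varphi_r(y-x)\,\d y\,\d r.
\end{align*}

\begin{proposition}\label{prop:int}
Among pairs of bounded continuous functions with $b_+\le\ell_+$ and $b_-\ge\ell_-$, the pair $(c_+,c_-)$ is the unique solution of
\[
u_b(t,b_\pm(t))=\mp K^\pm,\qquad t\ge0.
\]
Moreover, $a_\pm(\nu)$ is the unique $z$ for which the solution with prior $\nu_{0,-z}$ has $c_\pm(0)=z$.
\end{proposition}

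\begin{proof}
We have $u_b(t,x)=\E\int_0^\infty e^{-\rho r}H_b(t+r,X_r)\d r$. By Proposition \ref{prop:par}, $w$ is a bounded strong solution of $\cL w=-H_c$. Thus $w=u_c$, and $(c_+,c_-)$ solves the equations. The last assertion was shown in the proof of Theorem \ref{thm:smooth}(i).

Let $b$ be another solution and put $u:=u_b$. The kernel in $u_b$ equals $\int\varphi_r(y-x-mr)\,\nu_{t,x}(\d m)$, and $\|\varphi_r'\|_{L^1}\le r^{-1/2}$. Hence $u$ is bounded and continuous, and $u_x$ is continuous and bounded on strips $|x|\le R$. Stopping when $X$ meets $b_\pm$ shows that $u=-K^+$ for $x\le b_+$ and $u=K^-$ for $x\ge b_-$. In particular, $u_x=0$ on both curves.

Between the curves, $\cL u=-C'$, so $(\cL+f_x)u_x=-C''\le0$ in the strong sense. Since $f_t+\frac12f_{xx}+ff_x=0$, the function $\phi:=\rho+f_x$ satisfies $(\cL+f_x)\phi=-\rho^2$. Therefore
\[
\Big(\partial_t+\tfrac12\partial_{xx}+\big(f+\tfrac{\phi_x}\phi\big)\partial_x-\tfrac{\rho^2}\phi\Big)\frac{u_x}\phi\le0.
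\]
The coefficients are bounded on the band, and $\rho^2/\phi$ is bounded away from zero. It\^o's formula gives $u_x\ge0$, and hence $-K^+\le u\le K^-$.

On the open set $\{u>w\}$ we thus have $b_+<x<c_-$. There,
\[
H_b-H_c=q_+\1_{\{x\le c_+\}}-q_-\1_{\{x\ge b_-\}}\le0.
\]
Stopping at the exit from this set gives $u\le w$ on it, so it is empty. By symmetry, $u=w$. It follows that $b_+\le c_+$ and $b_-\ge c_-$. If $b_\pm(t)\ne c_\pm(t)$, then $\cL w=-C'$ on both sides of $c_\pm(t)$. This forces $q_\pm(c_\pm(t))=0$, contradicting \eqref{eq:stefan}.
\end{proof}

\subsection{The two-point prior}
We return to the model of \cite{FFR}. Let $\mu_0<\mu_1$, and identify $\pi\in[0,1]$ with the law $(1-\pi)\delta_{\mu_0}+\pi\delta_{\mu_1}$. The numbers $a_\pm(0)$ and $a_\pm(1)$ are the thresholds under full information.

\begin{theorem}\label{thm:two}
For a two-point prior, the following hold.
\begin{enumerate}
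\item[(i)] We have $a_\pm\in C^1([0,1])$ and $a'_\pm<0$ on $[0,1]$. On $\R\times(0,1)$, the function $V$ is $C^2$ but not $C^3$. If $C\in C^\infty$, then $a_\pm\in C^\infty((0,1))$.
\item[(ii)] Let $C\in C^\infty$, and suppose that some $\omega>0$ satisfies
\begin{equation}\label{eq:res}
\omega^2=\mu_0^2-2\mu_1^2-2\rho,\qquad\cos\big(\omega\,(a_-(0)-a_+(0))\big)=1.
\end{equation}
Then $|a_+''(\pi)|+|a_-''(\pi)|$ is unbounded as $\pi\downarrow0$. For any such $C$ and any $\rho,K^\pm$, condition \eqref{eq:res} holds with $\mu_1=0$ for infinitely many $\mu_0<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of (i).} For a nondegenerate two-point prior $\nu$, the map $s\mapsto\nu_{1,s}(\{\mu_1\})$ is a diffeomorphism onto $(0,1)$. The claims about $V$ thus follow from Proposition \ref{prop:hjb}. Theorem \ref{thm:smooth} gives the claims about $a_\pm$, except for the strict sign at the endpoints.

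At $\pi=0$, the functions $w^m$ do not depend on time. Put $e:=w^{\mu_1}-w^{\mu_0}$. By \eqref{eq:Da},
\[
a'_\pm(0)=\frac{e'(a_\pm(0))}{2q_\pm(a_\pm(0))}.
\]
The function $e$ vanishes at $a_\pm(0)$. Between these points, \eqref{eq:nondeg} gives
\[
\tfrac12e''+\mu_1e'-\rho e=-(\mu_1-\mu_0)w^{\mu_0}_x<0.
\]
Hopf's lemma yields $\pm e'(a_\pm(0))>0$, so $a'_\pm(0)<0$. The endpoint $\pi=1$ is symmetric.

\emph{Proof of (ii).} Parametrise the belief by $\pi/(1-\pi)=\eps e^{(\mu_1-\mu_0)x}$. In the coordinates of Section \ref{sec:smooth}, $\eps$ is proportional to $e^{\lambda t}$, where $\lambda:=(\mu_0^2-\mu_1^2)/2>0$. We regard $w$ and $c_\pm$ as functions of $\eps>0$ in place of $t$. Then
\[
c_\pm(\eps)=a_\pm(\pi)\quad\text{when}\quad\eps=\frac\pi{1-\pi}\,e^{-(\mu_1-\mu_0)a_\pm(\pi)}.
\]
Assume that both $a''_\pm$ are bounded near zero. Then $c'_\pm$ and $c''_\pm$ are bounded on some interval $(0,\eps_0]$. By (i), $c'_\pm(0)\ne0$.

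Let $g:=e^{\mu_0x}+\eps e^{\mu_1x}$ and $U:=gw$. The equation $\cL w=-H_c$ becomes
\begin{equation}\label{eq:U}
\lambda\eps U_\eps+\tfrac12U_{xx}-\big(\rho+\tfrac12\mu_0^2\big)U=-gH_c.
\end{equation}
By Proposition \ref{prop:par}, $U$ is $C^1$ and is smooth up to the boundaries from either side. Outside the band it is affine in $\eps$. Thus, for each $\eps>0$, the function $Z(\eps,\cdot):=U_{\eps\eps}(\eps,\cdot)$ is bounded and is supported in a fixed interval $[-R,R]$.

Let $\phi''=-\xi^2\phi$ and set $n_\phi(\eps):=\int Z\phi\,\d x$. Multiply \eqref{eq:U} by $\phi$, integrate by parts over $[-R-1,R+1]$, and differentiate twice in $\eps$. The terms at the ends of this interval are affine in $\eps$ and disappear. Since $2\lambda-\rho-\mu_0^2/2=\omega^2/2$, we obtain
\begin{equation}\label{eq:ode}
\lambda\eps\,n_\phi'+\tfrac12(\omega^2-\xi^2)n_\phi
=\sum_\pm\pm\Big[gq_\pm\phi\,c_\pm''+2g_\eps q_\pm\phi\,c'_\pm+(gq_\pm\phi)_x(c'_\pm)^2\Big]_{x=c_\pm(\eps)}.
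\end{equation}

First take $\phi=e^{i\xi x}$ with $|\xi|\ge\omega+1$. The right-hand side is at most $\kappa|\xi|$ in modulus on $(0,\eps_0]$. Solving \eqref{eq:ode} downward from $\eps_0$ gives
\[
|n_\phi(\eps)|\le|n_\phi(\eps_0)|+\kappa/|\xi|.
\]
The Fourier transform of $Z(\eps,\cdot)$ is therefore bounded in $L^2(\{|\xi|\ge\omega+1\})$, uniformly in $\eps\le\eps_0$.

We now use a classical form of the uncertainty principle \cite{LP}. The unitary Fourier transform from $L^2(-R,R)$, followed by restriction to $\{|\xi|\le\omega+1\}$, has norm less than one. Indeed, this operator is compact, and a nonzero entire function cannot vanish on a half-line. Hence $Z(\eps,\cdot)$ is bounded in $L^2$ as $\eps\downarrow0$.

Next take $\phi(x)=\sin(\omega(x-a_+(0)))$. By \eqref{eq:res}, $\phi=0$ and $\phi'=\omega$ at both points $a_\pm(0)$. So \eqref{eq:ode} gives
\[
\lim_{\eps\downarrow0}\lambda\eps\,n'_\phi(\eps)=\omega\sum_\pm\pm e^{\mu_0a_\pm(0)}q_\pm(a_\pm(0))\,c'_\pm(0)^2<0,
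\]
since both terms are negative by \eqref{eq:stefan}. Thus $n_\phi(\eps)\to\infty$ as $\eps\downarrow0$, which contradicts the $L^2$ bound.

Finally, take $\mu_1=0$ and $\mu_0\le-\sqrt{2\rho}$. The function
\[
\mu_0\mapsto\sqrt{\mu_0^2-2\rho}\;\big(a_-(\delta_{\mu_0})-a_+(\delta_{\mu_0})\big)
\]
is continuous by Theorem \ref{thm:lip} and vanishes at $-\sqrt{2\rho}$. It tends to infinity as $\mu_0\to-\infty$, because $a_--a_+\ge\ell_--\ell_+$. The intermediate value theorem gives infinitely many solutions of \eqref{eq:res}.
\end{proof}

\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma \ref{lem:filter}}\label{app:filter}

\emph{Proof of (i) and (ii).} The functions $e^{(k+2R)|m|}$ and $e^{-m^2t/2}$ are monotone in $|m|$ in opposite directions. They are therefore negatively correlated under the normalisation of $e^{-R|m|}\nu(\d m)$. For $t\ge0$ and $|s|\le R$, this and Jensen's inequality give
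\[
\int e^{k|m|}\d\nu_{t,s}\le\frac{\int e^{(k+R)|m|}e^{-m^2t/2}\d\nu}{\int e^{-R|m|}e^{-m^2t/2}\d\nu}\le\frac{\int e^{(k+R)|m|}\d\nu}{\int e^{-R|m|}\d\nu}\le\int e^{(k+R)|m|}\d\nu\int e^{R|m|}\d\nu.
\]
This proves boundedness. The part of a smooth family over a compact ball is bounded, so the estimate applies to it as well.

The derivatives of $\int g\,\d\nu^p_{t,s}$ in $t$, $s$ and $p_i$ are the covariances of $g$ with $-m^2/2$, $m$ and $\psi_{p_i}$, respectively. They are uniformly bounded over the test functions defining $d_k$, normalised by $g(0)=0$. This gives the Lipschitz bounds. Repeated differentiation expresses each derivative of $f_{\nu^p}$ as a polynomial in posterior expectations of functions of polynomial growth, and these expectations are bounded.

\emph{Proof of (iii).} The upper bound on $h_\nu$ is immediate, and the lower bound follows from Jensen's inequality. Let $g(0)=0$ and $|g'|\le e^{|m|}$. The $m$-derivatives of $e^{ms-m^2t/2}$ and $g(m)e^{ms-m^2t/2}$ are at most $\kappa e^{(R+2)|m|}$ in modulus. Replacing $\nu$ by $\nu'$ thus changes the numerator and denominator of $\int g\,\d\nu_{t,s}$ by at most $\kappa\,d_{R+2}(\nu,\nu')$. The dependence on $s$ is covered by (i). The bound on $f$ is the case $g(m)=m$.

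\emph{Proof of (iv).} At time $t$, the process $y+S$ killed on leaving $I'$ has density $h_\nu(t,y'-y)$ times the Dirichlet heat kernel of $I'$. This is bounded away from zero for $y,y'\in I$ and $t\in[\frac12,1]$. \qed

\subsection{Linear estimates on a strip}\label{app:pde}

Let $Q=[0,\infty)\times[0,1]$. For noninteger $\gamma>0$, let $\cH^\gamma$ be the parabolic H\"older space on $Q$ of order $\gamma$ in $y$ and $\gamma/2$ in $t$, with norms taken over all of $Q$. Consider $\mathcal M:=\partial_t+A_2\partial_{yy}+A_1\partial_y-\rho$. Assume that $A_1$ is bounded and measurable, and that $A_2$ is Lipschitz, bounded, and bounded below by a positive constant.

\begin{lemma}\label{lem:pde}
(i) For bounded $g$, there is a unique bounded continuous function $u$ on $Q$ that vanishes at $y=0,1$ and is a strong solution of $\mathcal Mu=-g$ in the interior. It satisfies $\|u\|_{\cH^{1/2}}+\|u_y\|_{\cH^{1/2}}\le\kappa\|g\|_\infty$.

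(ii) If $A_1,A_2\in\cH^\gamma$, then $\mathcal M$ is an isomorphism from $\{u\in\cH^{\gamma+2}:u=0\text{ at }y=0,1\}$ onto $\cH^\gamma$.

In both parts, the bounds on the solution depend only on $\rho$, the exponents and the bounds on the coefficients.
\end{lemma}

\begin{proof}
Cut $g$ off smoothly between times $T-1$ and $T$, and solve the equation with zero terminal value at $T+1$. The compatibility conditions then hold. Solutions exist in the Sobolev class by \cite[Theorem IV.9.1]{LSU}, and in case (ii) they exist in the H\"older class by \cite[Theorem IV.5.2]{LSU}. It\^o's formula bounds them by $\|g\|_\infty/\rho$.

Apply the local estimates of \cite[Section IV.10]{LSU} on $[t,t+2]\times[0,1]$. In case (i), apply also the embedding \cite[Lemma II.3.3]{LSU} with a large integrability exponent. This gives the stated bounds on $[t,t+1]\times[0,1]$, with constants independent of $t$ and $T$. Letting $T\to\infty$ proves existence. Uniqueness follows from It\^o's formula, since $\rho>0$.
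\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} A.~Archankul and J.~J.~J.~Thijssen, \emph{Singular control in inventory management with smooth ambiguity}, arXiv:2505.07761, 2025.

\bibitem{Bank} P.~Bank, \emph{Optimal control under a dynamic fuel constraint}, SIAM J. Control Optim., 44 (2005), pp.~1529--1541.

\bibitem{CCF} A.~Calvia, F.~Cannerozzi, and G.~Ferrari, \emph{Optimal policy characterization for a class of multi-dimensional ergodic singular stochastic control problems}, arXiv:2510.11158, 2025.

\bibitem{CQ} X.~Chen and S.~Qian, \emph{Regularity of concave singular control value functions}, arXiv:2609.23028, 2026.

\bibitem{DS} T.~De Angelis and G.~Stabile, \emph{On Lipschitz continuous optimal stopping boundaries}, SIAM J. Control Optim., 57 (2019), pp.~402--436.

\bibitem{EP} E.~Ekstr\"om and G.~Peskir, \emph{Optimal stopping games for Markov processes}, SIAM J. Control Optim., 47 (2008), pp.~684--702.

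\bibitem{EV} E.~Ekstr\"om and J.~Vaicenavicius, \emph{Optimal liquidation of an asset under drift uncertainty}, SIAM J. Financial Math., 7 (2016), pp.~357--381.

\bibitem{FFR} S.~Federico, G.~Ferrari, and N.~Rodosthenous, \emph{Two-sided singular control of an inventory with unknown demand trend}, SIAM J. Control Optim., 61 (2023), pp.~3076--3101; extended version arXiv:2102.11555.

\bibitem{GK} G.~Gaitsgori and I.~Karatzas, \emph{Optimal stopping for a diffusion with unobserved Bernoulli drift}, arXiv:2606.23648, 2026.

\bibitem{HT} J.~M.~Harrison and M.~I.~Taksar, \emph{Instantaneous control of Brownian motion}, Math. Oper. Res., 8 (1983), pp.~439--453.

\bibitem{KW} I.~Karatzas and H.~Wang, \emph{Connections between bounded-variation control and Dynkin games}, in Optimal Control and Partial Differential Equations, IOS Press, Amsterdam, 2001.

\bibitem{Kry} N.~V.~Krylov, \emph{Controlled Diffusion Processes}, Springer, New York, 1980.

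\bibitem{LSU} O.~A.~Lady\v{z}enskaja, V.~A.~Solonnikov, and N.~N.~Ural'ceva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, Providence, 1968.

\bibitem{LP} H.~J.~Landau and H.~O.~Pollak, \emph{Prolate spheroidal wave functions, Fourier analysis and uncertainty II}, Bell System Tech. J., 40 (1961), pp.~65--84.

\bibitem{LS} R.~S.~Liptser and A.~N.~Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed., Springer, Berlin, 2001.

\bibitem{Pes} G.~Peskir, \emph{On the American option problem}, Math. Finance, 15 (2005), pp.~169--181.

\bibitem{Sch} D.~G.~Schaeffer, \emph{A new proof of the infinite differentiability of the free boundary in the Stefan problem}, J. Differential Equations, 20 (1976), pp.~266--269.

\bibitem{SS} H.~M.~Soner and S.~E.~Shreve, \emph{A free boundary problem related to singular stochastic control: the parabolic case}, Comm. Partial Differential Equations, 16 (1991), pp.~373--424.

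\end{thebibliography}

\end{document}
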